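\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{titlesec}
\usepackage{cite}
\usepackage[left=1.5cm,right=1.5cm,top=2cm,bottom=2cm]{geometry}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\titleformat{\section}{\centering\normalfont\scshape}{\Roman{section}.}{5pt}{}
\titleformat{\subsection}{\normalfont\itshape}{\Alph{subsection}.}{5pt}{}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ab}{\boldsymbol{a}}
\newcommand{\db}{\boldsymbol{d}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\ob}{\boldsymbol{o}}
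\newcommand{\rb}{\boldsymbol{r}}
\newcommand{\tb}{\boldsymbol{t}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Hb}{\boldsymbol{H}}
\newcommand{\Ib}{\boldsymbol{I}}
\newcommand{\Jb}{\boldsymbol{J}}
\newcommand{\Sb}{\boldsymbol{S}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\xib}{\boldsymbol{\xi}}
\newcommand{\gammab}{\boldsymbol{\gamma}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\epsb}{\boldsymbol{\varepsilon}}
\newcommand{\zerob}{\boldsymbol{0}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\interior}{int}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}

\title{\vspace{-2mm}\bf The size of tailored max-out networks for convex PWQ functions}
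\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{\textit{Abstract}.} {\bf Convex piecewise quadratic (PWQ) functions, such as the optimal value function (OVF) of linear MPC, can be represented exactly by a max-out neural network (NN) with two neurons and a quadratically augmented input. For scalar arguments, a function with $s$ segments needs at most $s$ channels per neuron. Whether this topology is a useful design rule depends on how that number grows with the dimension $n$. We show that it suffers from the full curse of dimensionality. In the worst case, $s^{\Theta(n)}$ channels are necessary and sufficient for $9\leq n\leq s^{1/3}$, and $2^{\Omega(\sqrt{s})}$ channels are necessary if $n$ is unrestricted. The lower bounds apply to all NN with a bounded number of neurons, regardless of depth and weights, and they persist for OVF and for differentiable functions. Width removes the obstacle: one hidden layer with $2(s-1)$ neurons and $s^2/2$ channels suffices in every dimension.}

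\section{Introduction}

Many methods in learning-based control approximate a control law, an optimal value function (OVF), or a Q-function by a neural network (NN). A principled way to select the topology of the NN is to require that it can describe the target exactly. For convex piecewise affine (PWA) functions, this yields an ideal design rule. A function with $s$ segments is the maximum of these segments. Hence, one max-out neuron \cite{Goodfellow2013} with $s$ channels suffices, whatever the dimension $n$ of the argument.

In linear model predictive control (MPC) with quadratic costs, the OVF is convex and piecewise quadratic (PWQ) \cite{Bemporad2002}. Teichrib and Schulze Darup \cite{Teichrib2021,Teichrib2022} set out to find a comparable rule for this class. They proved in \cite{Teichrib2022} that, for $n=1$, two max-out neurons with $s$ channels suffice if the input is augmented by its square, and they conjectured that two neurons suffice for every $n$. They later established the existence of such representations in \cite{Teichrib2025}. Recent work further addresses the optimal depth for piecewise polynomials \cite{Depth2026} and shows that max-min representations may not exist for semialgebraic partitions \cite{Lai2026}. However, the number of weights of a two-neuron NN is governed by its number of channels. To our knowledge, no nontrivial lower bound on this number has been published for convex PWQ functions. It was thus conceivable that convexity keeps it close to $s$, as it does for PWA functions and for $n=1$.

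We show that the opposite is true. There are strongly convex PWQ functions that require $s^{\Omega(n)}$ channels. Hence, the brute-force construction, which extends all region boundaries to full hyperplanes, is optimal up to a constant factor in the exponent. In particular, the rule of $s$ channels fails for $n=21$, and no bound that is polynomial in $s$ and $n$ exists. In fact, we bound the product of all channel numbers in an NN of arbitrary depth, so no fixed number of additional neurons helps. We complement this result by a shallow topology whose numbers of neurons and channels are polynomial in $s$ and independent of $n$.

The closest related question concerns writing a \emph{nonconvex} PWA function as a difference of two convex PWA functions with few segments \cite{Kripfganz1987,Hertrich2023,Brandenburg2025}. Our setting differs in that the target is convex and the channels are quadratic. The second point matters, since quadratic channels can be exponentially more efficient than affine ones (see Section~\ref{subsec:exAffine}). To overcome them, we use a partition modeled on pointer chasing from communication complexity \cite{Nisan1993}. We turn it into a convex function by a variant of Asplund's observation that $\norm{\xb}^2$ minus a squared distance function is convex \cite{Asplund1969}.

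The paper is structured as follows. Section~\ref{sec:background} fixes the setting and recalls the two-neuron construction. Section~\ref{sec:main} contains the lower bound and the wide topology. Three examples in Section~\ref{sec:examples} illustrate and extend the lower bound, and Section~\ref{sec:conclusion} concludes the paper.

\section{Preliminaries and background}\label{sec:background}

We write $[k]:=\{1,\dots,k\}$ and $(v)_+:=\max\{0,v\}$, and we call a polynomial of degree at most two a \emph{quadratic}. As in \cite{Teichrib2022}, a PWQ function with $s$ segments has the form
\begin{equation}\label{eq:PWQ}
\varphi(\xb)=\varphi_i(\xb)\quad\text{if}\quad \xb\in\Rc^{(i)},\qquad i\in[s],
\end{equation}
where the $\varphi_i$ are quadratics and the regions $\Rc^{(i)}\subset\R^n$ are convex polytopes whose interiors are nonempty and do not overlap. We assume that the union $\Xc$ of the regions is convex. Since the regions are closed, $\varphi$ is continuous and, hence, Lipschitz on $\Xc$.

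For $i\neq j$, we fix nonconstant affine functions $\lambda_{ij}=-\lambda_{ji}$ such that $\lambda_{ij}\leq 0$ on $\Rc^{(i)}$. Then,
\begin{equation}\label{eq:regions}
\Rc^{(i)}=\{\xb\in\Xc \mid \lambda_{ij}(\xb)\leq 0 \text{ for all } j\neq i\},
\end{equation}
because the right-hand side is a polytope that contains $\Rc^{(i)}$ and whose interior misses all other regions.

\subsection{Max-out networks with augmented inputs}

Let $\xib(\xb)$ contain all monomials of degree one and two in $\xb$. We number the $w$ neurons of a max-out-NN in the order of their evaluation. Neuron $j$ has $p_j$ \emph{channels} and the output
\begin{equation}\label{eq:neuron}
o_j=\max_{l\in[p_j]}\Big\{\ab_{jl}^\top\xib(\xb)+b_{jl}+\sum_{i<j}W_{jli}\,o_i\Big\}.
\end{equation}
The output $\Phi(\xb)$ of the NN is an affine function of $\xib(\xb)$ and $o_1,\dots,o_w$. All weights are arbitrary real numbers. This model covers any depth, skip connections, and rectified linear units (with $p_j=2$). The NN has one hidden layer if all $W_{jli}$ vanish, and it \emph{represents} $\varphi$ if $\Phi=\varphi$ on $\Xc$.

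A \emph{two-neuron NN with $p$ channels} has the form
\begin{equation}\label{eq:twoNeurons}
\Phi(\xb)=\max_{l\in[p]}F_l(\xb)-\max_{l\in[p]}G_l(\xb)
\end{equation}
with quadratics $F_l$ and $G_l$. We denote by $p^\ast(n,s)$ the smallest $p$ such that every convex PWQ function of $n$ variables with at most $s$ segments has a representation \eqref{eq:twoNeurons}. In this notation, \cite[Cor.~3]{Teichrib2022} states that $p^\ast(1,s)\leq s$.

\subsection{Two-neuron representations via convex liftings}

The constructions in \cite{Teichrib2022,Teichrib2025} add a convex PWA function to $\varphi$. We need the following version of this known idea and include a proof in order to count the channels.

\begin{lem}\label{lem:lifting}
Let $h=\max_{l\in[p]}h_l$ with affine $h_l$, and let $\Pc_l:=\{\xb\in\Xc\mid h(\xb)=h_l(\xb)\}$. Let $f:\Xc\to\R$ coincide with a quadratic $f_l$ on every full-dimensional $\Pc_l$. Then, $f$ is represented by a two-neuron NN with $p$ channels.
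\end{lem}

\begin{proof}
The full-dimensional $\Pc_l$ cover $\Xc$, so we discard all other indices. By Hoffman's bound \cite{Hoffman1952}, the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. For $\xb\in\Xc$ and the polyhedron $\Pc_l$, this violation is $h(\xb)-h_l(\xb)$. Since $f_l-f$ is Lipschitz and vanishes on $\Pc_l$, there is a $\Gamma>0$ with
$$
f_l-f\leq\Gamma\,(h-h_l)\quad\text{on }\Xc\text{ for every }l.
$$
Equality holds on $\Pc_l$. Thus, $f=\max_l\{f_l+\Gamma h_l\}-\max_l\Gamma h_l$.
\end{proof}

Following \cite{Kripfganz1987}, we may choose $h:=\sum_{i<j}|\lambda_{ij}|$. Its segments correspond to the cells of an arrangement of $\binom{s}{2}$ hyperplanes. There are at most $(\binom{s}{2}+1)^n$ cells, and \eqref{eq:regions} shows that $\varphi$ is quadratic on each of them within $\Xc$. Hence,
\begin{equation}\label{eq:upper}
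p^\ast(n,s)\leq s^{2n}.
\end{equation}

\section{Size of tailored max-out-NN}\label{sec:main}

The bound \eqref{eq:upper} uses neither the convexity of $\varphi$ nor quadratic channels in the second neuron. Our main result shows that these two features together can only improve the constant in its exponent.

\begin{thm}\label{thm:lower}
For all integers $k,m\geq2$, there is a strongly convex PWQ function $\varphi$ on $\Xc=[-1,1]^{3k+3}$ with $s\leq 15k^2m^2$ segments such that every max-out-NN representing $\varphi$ satisfies
\begin{equation}\label{eq:lower}
\prod_{j=1}^w p_j\geq\frac{m^{k-1}}{2k}.
\end{equation}
\end{thm}

The function will evaluate a chain of three pointers. The direction of a vector $\tb$ selects one of $k$ vectors $\yb_a$, the direction of $\yb_a$ selects one of $k$ numbers $z_b$, and $z_b$ selects one of $m$ curvatures. Only one chain matters at any point, which keeps $s$ small. However, all chains meet where $\tb$ and the $\yb_a$ vanish. There, an NN has two options. It can resolve the directions of all $\yb_a$ already for $\tb=\zerob$, which takes $m^k$ activation patterns. Otherwise, we will see that a single pattern has to encode the choices made by all $z_b$, which is almost as expensive.

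\subsection{A hard convex PWQ function}

Let $n:=3k+3$ and $M:=2km$. We split
$$
\xb=(\tb,\yb_1,\dots,\yb_k,\zb)
$$
with $\tb,\yb_a\in\R^2$ and $\zb=(z_0,z_1,\dots,z_k)\in\R^{k+1}$. For $i\geq1$, we define the planar sector
$$
\Sc_i:=\{\vb\in\R^2\mid\Sb_i\vb\geq\zerob\}\quad\text{with}\quad
\Sb_i:=\begin{pmatrix}1-i&1\\ i&-1\end{pmatrix}.
$$
Its interior is given by $v_1>0$ and $i-1<v_2/v_1<i$. We divide $[M]$ into $2m$ \emph{groups} of $k$ consecutive integers and let $b(\beta)\in[k]$ be the position of $\beta\in[M]$ within its group. For every triple $\alpha=(a,\beta,j)\in[k]\times[M]\times[m]$, we define $\Vb_\alpha\in\R^{6\times n}$ by
$$
\Vb_\alpha\xb:=\begin{pmatrix}\Sb_a\tb\\ \Sb_\beta\yb_a\\ \Sb_j\,(z_0\ \ z_{b(\beta)})^\top\end{pmatrix}.
$$
The cones $\{\xb\mid\Vb_\alpha\xb\geq\zerob\}$ have pairwise disjoint interiors. With $\kappa(\vb):=\min_{i\in[6]}(v_i)_+^2$, we finally set
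\begin{subequations}\label{eq:hard}
\begin{align}
\varphi(\xb)&:=q(\xb)-\sum_{\alpha=(a,\beta,j)}j\,\kappa(\Vb_\alpha\xb),\\
q(\xb)&:=\norm{\xb}^2+\sum_{\alpha=(a,\beta,j)}2j\,\norm{\Vb_\alpha\xb}^2.
\end{align}
\end{subequations}
For $\gammab\in[m]^k$, let $\Zc(\gammab)$ be the set of all $\zb\in(-1,1)^{k+1}$ with $(z_0,z_b)\in\interior\Sc_{\gamma_b}$ for every $b\in[k]$. This set is open and nonempty. Moreover, let $\eb_a\in\R^n$ have the entries $(2,\,2a-1)$ in the block $\tb$ and zeros elsewhere.

\begin{lem}\label{lem:hard}
The function \eqref{eq:hard} is strongly convex and PWQ on $\Xc$ with at most $15k^2m^2$ segments. Moreover, let $a\in[k]$ and $\beta\in[M]$, and let $\xb\in\interior\Xc$ satisfy $\tb=\zerob$, $\yb_a\in\interior\Sc_\beta$, and $\zb\in\Zc(\gammab)$. Then,
\begin{equation}\label{eq:curvature}
(q-\varphi)(\xb+\tau\eb_a)=\gamma_{b(\beta)}\,\tau^2
\end{equation}
for all sufficiently small $\tau>0$.
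\end{lem}

\begin{proof}
The function
\begin{equation}\label{eq:chi}
\chi(\vb):=2\norm{\vb}^2-\kappa(\vb)=\max_{i\in[6]}\big\{2\norm{\vb}^2-(v_i)_+^2\big\}
\end{equation}
is a maximum of convex functions. Hence, $\varphi(\xb)=\norm{\xb}^2+\sum_\alpha j\,\chi(\Vb_\alpha\xb)$ is strongly convex.

For every $r\geq1$, the plane is partitioned by $\Sc_1,\dots,\Sc_r$ and the two convex cones $\{v_2\leq0\}$ and $\{v_2\geq(rv_1)_+\}$. We apply this partition to $\tb$ with $r=k$. If $\tb\in\Sc_a$, we apply it to $\yb_a$ with $r=M$. If also $\yb_a\in\Sc_\beta$, we apply it to $(z_0,z_{b(\beta)})$ with $r=m$. This yields $2+2k+2kM$ cones on which $\varphi=q$ and the $kMm$ cones $\{\Vb_\alpha\xb\geq\zerob\}$, on which $\varphi=q-j\,\kappa(\Vb_\alpha\xb)$. We split each of the latter into six convex cones according to the smallest entry of $\Vb_\alpha\xb$. After intersecting with $\Xc$, we obtain the form \eqref{eq:PWQ} with
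$$
s\leq 12k^2m^2+4k^2m+2k+2\leq15k^2m^2.
$$

Finally, consider $\alpha=(a,\beta,\gamma_{b(\beta)})$. The first two entries of $\Vb_\alpha(\xb+\tau\eb_a)$ equal $\tau$. The other four are positive and do not depend on $\tau$. This proves \eqref{eq:curvature}.
\end{proof}

\subsection{Proof of the lower bound}

We first remove the layer structure. Let $\Cc:=[p_1]\times\dots\times[p_w]$ be the set of \emph{activation patterns}. The following lemma is a pattern-wise form of the known fact that the output of an NN with PWA activations is a difference of convex functions of its input (see, e.g., \cite{Zhang2018}).

\begin{lem}\label{lem:patterns}
For every max-out-NN, there are quadratics $g_c$ and $f_c$, $c\in\Cc$, such that $\Phi(\xb)=f_c(\xb)$ whenever $c$ belongs to
$$
\Ac(\xb):=\big\{c\in\Cc\mid g_c(\xb)\geq g_{c'}(\xb)\text{ for all }c'\in\Cc\big\}.
$$
\end{lem}

\begin{proof}
For $c\in\Cc$, replace the maximum in every neuron $j$ by its channel $c_j$. The neuron outputs $\ob^c=(o^c_1,\dots,o_w^c)^\top$ and the output $f_c$ of the modified NN are quadratics in $\xb$. Let $\ob$ be the neuron outputs of the original NN, and let $\varepsilon_j\geq0$ be the amount by which $o_j$ exceeds the term $l=c_j$ in \eqref{eq:neuron}. Then,
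$$
\ob-\ob^c=\epsb+\Wb_c\,(\ob-\ob^c)
$$
with a constant, strictly lower triangular matrix $\Wb_c$. For $\omegab:=(\delta,\delta^2,\dots,\delta^w)^\top$, the $j$-th entry of $\omegab^\top(\Ib-\Wb_c)^{-1}$ is $\delta^j(1+O(\delta))$. We fix $\delta>0$ such that these entries are positive for all $j$ and $c$. Then, $g_c:=\omegab^\top\ob^c$ satisfies $g_c\leq\omegab^\top\ob$, with equality if and only if $\epsb=\zerob$. At every $\xb$, some pattern has $\epsb=\zerob$. Hence, $c\in\Ac(\xb)$ implies $\epsb=\zerob$ and, thus, $\ob=\ob^c$ and $\Phi(\xb)=f_c(\xb)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an NN that represents \eqref{eq:hard} and apply Lemma~\ref{lem:patterns}. We may assume $|\Cc|<m^k$, since \eqref{eq:lower} holds otherwise. We will encode every $\gammab\in[m]^k$ by one of at most $2km\,|\Cc|$ triples.

\emph{Step 1: Generic points.} For $a\in\{0,\dots,k\}$, let
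$$
\Ec_a:=\{\xb\in\R^n\mid\tb=\zerob,\ \yb_{i}=\zerob\text{ for all }i>a\}.
$$
Let $\F\subset\R$ be the field generated by the coefficients of all $g_c$. As $\F$ is countable, we can fix a $\theta\in(0,1)$ that is transcendental over $\F$. We call $\xb\in\Ec_a\cap\interior\Xc$ \emph{$a$-generic} if $\theta$ and the entries of $\zb,\yb_1,\dots,\yb_a$ are algebraically independent over $\F$. We use two properties of such points.
\begin{itemize}
\item[(G1)] A polynomial over $\F$ that vanishes at an $a$-generic point vanishes on all of $\Ec_a$.
\item[(G2)] The $0$-generic points are dense in $\Ec_0\cap\Xc$. Moreover, every $(a-1)$-generic point becomes $a$-generic for a dense set of choices of $\yb_a\in(-1,1)^2$.
\end{itemize}
The first holds by definition. The second holds because only countably many numbers are algebraic over a countable field.

\emph{Step 2: Choice of the block $\yb_a$.} Fix $\gammab\in[m]^k$ and a $0$-generic point with $\zb\in\Zc(\gammab)$. Let $\mu_a$ be the minimum of $|\Ac(\xb)|$ over all $a$-generic points with this $\zb$. Since $\mu_0<m^k$ and $\mu_k\geq1$, there is an $a\in[k]$ with
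\begin{equation}\label{eq:smallDrop}
\mu_{a-1}<m\,\mu_a.
\end{equation}
Let $\hat{\xb}$ be an $(a-1)$-generic point attaining $\mu_{a-1}$. Let $\Jb_a\in\R^{n\times2}$ embed $\R^2$ into the block $\yb_a$, and define
$$
\pi_c(\vb):=g_c(\hat{\xb}+\Jb_a\vb),\qquad\db_\beta:=(1,\ \beta-\theta)^\top\in\interior\Sc_\beta
$$
for $c\in\Cc$ and $\beta\in[M]$.

Suppose that the polynomials $\pi_c$ and $\pi_{c'}$ differ, and let $\Delta$ be the nonzero homogeneous part of $\pi_c-\pi_{c'}$ of lowest degree. Then, $\Delta(1,\cdot)$ is a nonzero univariate polynomial of degree at most two. Its coefficients lie in the field $\F(\hat{\xb})$, over which $\theta$ is transcendental. Hence, $\Delta(\db_\beta)\neq0$ and
\begin{equation}\label{eq:sign}
\operatorname{sign}\big((\pi_c-\pi_{c'})(\eta\db_\beta)\big)=\operatorname{sign}\Delta(\db_\beta)
\end{equation}
for all small $\eta>0$. For every $\beta$, one of the distinct polynomials $\pi_c$ therefore strictly exceeds all others at $\eta\db_\beta$ for all small $\eta>0$. Let $\Bc_\beta$ be the set of all $c$ for which $\pi_c$ is this polynomial. Any two of the sets $\Bc_\beta$ are equal or disjoint, and
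\begin{equation}\label{eq:activeB}
\Ac(\hat{\xb}+\eta\Jb_a\db_\beta)=\Bc_\beta\quad\text{for all small }\eta>0.
\end{equation}
Letting $\eta\to0$ gives $\Bc_\beta\subseteq\Ac(\hat{\xb})$. Since the domination is strict, we also have $\Ac(\hat{\xb}+\Jb_a\vb)=\Bc_\beta$ for all $\vb$ near $\eta\db_\beta$. By (G2), one of these points is $a$-generic, so $|\Bc_\beta|\geq\mu_a$. In view of $|\Ac(\hat{\xb})|=\mu_{a-1}$ and \eqref{eq:smallDrop}, there are fewer than $m$ distinct sets among $\Bc_1,\dots,\Bc_M$.

\emph{Step 3: Choice of the group.} The sequence $\Bc_1,\dots,\Bc_M$ has no subsequence $\Bc,\tilde{\Bc},\Bc,\tilde{\Bc}$ with $\Bc\neq\tilde{\Bc}$. Indeed, by \eqref{eq:sign}, this would require three sign changes of some $\Delta(1,\cdot)$. A sequence over $r$ symbols without such a subsequence consists of at most $2r-1$ constant runs \cite{Davenport1965}. Thus, $\Bc_\beta\neq\Bc_{\beta+1}$ holds for fewer than $2m$ indices $\beta$. Consequently, there is one of the $2m$ groups, say group $i$, on which $\Bc_\beta$ equals a fixed set $\Bc$. We define
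$$
\Bc^\ast:=\operatorname*{arg\,max}_{c\in\Bc}\ \eb_a^\top\nabla g_c(\hat{\xb})
$$
and assign the triple $(a,i,\Bc^\ast)$ to $\gammab$.

\emph{Step 4: The triple determines $\gammab$.} Let $\Hb_c$ be the constant Hessian of $g_c$. For $\beta$ in group $i$, choose a $c_\beta\in\Bc^\ast$ that lexicographically maximizes
$$
\big(\eb_a^\top\Hb_c\Jb_a\db_\beta,\ \ \eb_a^\top\Hb_c\eb_a\big),
$$
where ties are broken by a fixed order on $\Cc$. This choice depends only on $\beta$ and the triple, and not on $\hat{\xb}$. With $\xb_\eta:=\hat{\xb}+\eta\Jb_a\db_\beta$, we have
\begin{align*}
g_c(\xb_\eta+\tau\eb_a)=g_c(\xb_\eta)&+\tau\big(\eb_a^\top\nabla g_c(\hat{\xb})+\eta\,\eb_a^\top\Hb_c\Jb_a\db_\beta\big)\\
&+\tfrac12\tau^2\,\eb_a^\top\Hb_c\eb_a.
\end{align*}
Fix a sufficiently small $\eta>0$. By \eqref{eq:activeB}, the constant term is maximal exactly for $c\in\Bc$. Within $\Bc$, the coefficient of $\tau$ is maximal exactly for those $c\in\Bc^\ast$ that maximize $\eb_a^\top\Hb_c\Jb_a\db_\beta$ over $\Bc^\ast$. Among these, $c_\beta$ maximizes the coefficient of $\tau^2$. Hence, $c_\beta\in\Ac(\xb_\eta+\tau\eb_a)$ for all small $\tau>0$. Lemma~\ref{lem:patterns} gives $\varphi=f_{c_\beta}$ at these points, and \eqref{eq:curvature} yields
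$$
\gamma_{b(\beta)}=\tfrac12\,\eb_a^\top\nabla^2(q-f_{c_\beta})\,\eb_a .
$$
The Hessian on the right-hand side is again constant. As $\beta$ runs through group $i$, the index $b(\beta)$ runs through $[k]$. Thus, all entries of $\gammab$ can be recovered from the triple.

\emph{Step 5: Counting the triples.} Write $c\sim_a c'$ if the difference $g_c-g_{c'}$, its first and second derivatives with respect to $\yb_a$, and its derivative along $\eb_a$ all vanish on $\Ec_{a-1}$. This equivalence relation on $\Cc$ does not depend on $\gammab$. All listed polynomials have coefficients in $\F$. By (G1), we therefore have $c\sim_a c'$ if and only if they vanish at $\hat{\xb}$, i.e., if and only if
$$
\pi_c=\pi_{c'}\quad\text{and}\quad\eb_a^\top\nabla g_c(\hat{\xb})=\eb_a^\top\nabla g_{c'}(\hat{\xb}).
$$
It follows that $\Bc^\ast$ is an equivalence class of $\sim_a$. There are at most $|\Cc|$ classes for each $a$ and, hence, at most $2km\,|\Cc|$ triples. Step~4 now implies $m^k\leq2km\,|\Cc|$, which is \eqref{eq:lower}.
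\end{proof}

Expressing the result in terms of $n$ and $s$ and combining it with \eqref{eq:upper} determines the order of $\log p^\ast$.

\begin{cor}\label{cor:size}
Let $n\geq9$ and $s\geq8n^2$. There is a strongly convex PWQ function of $n$ variables with at most $s$ segments such that every representing max-out-NN with $w$ neurons and at most $p$ channels per neuron satisfies
\begin{equation}\label{eq:tradeoff}
p^{\,w}\geq\frac1n\left\lfloor\frac{\sqrt{s/2}}{n}\right\rfloor^{\lfloor n/3\rfloor-2}.
\end{equation}
In particular, the following holds as $s\to\infty$.
\begin{itemize}
\item[(i)] $p^\ast(n,s)=s^{\Theta(n)}$ uniformly for $9\leq n\leq s^{1/3}$.
\item[(ii)] For $s=8n^2$, we have $p^\ast(n,s)\geq2^{\Omega(\sqrt s)}$, and NN with polynomially many channels require $\Omega(\sqrt s/\log s)$ neurons in the worst case.
\end{itemize}
\end{cor}

\begin{proof}
Let $k:=\lfloor n/3\rfloor-1$ and $m:=\lfloor\sqrt{s/2}/n\rfloor$. Then, $k,m\geq2$, $2k\leq n$, and $15k^2m^2\leq2n^2m^2\leq s$. We add the squares of the $n-3k-3$ unused variables to the function from Theorem~\ref{thm:lower}. Setting these variables to zero in a representing NN gives an NN for the original function, so \eqref{eq:lower} implies \eqref{eq:tradeoff}. For $9\leq n\leq s^{1/3}$, we have $\lfloor n/3\rfloor-2\geq n/11$ and $m\geq s^{1/6}/3$. Together with \eqref{eq:upper}, this proves (i). For $s=8n^2$, we have $m=2$ and thus $w\log p=\Omega(n)$, which proves (ii).
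\end{proof}

For $k=6$, i.e., $n=21$, the bound \eqref{eq:lower} requires $\Omega(m^{5/2})$ channels in a two-neuron NN, whereas $s=O(m^2)$. Hence, even a multiple of $s$ channels is insufficient in this dimension. For $k=100$ and $m=2$, we obtain a function with at most $6\cdot10^5$ segments that needs more than $5\cdot10^{13}$ channels.

\begin{rem}\label{rem:scope}
The regions of \eqref{eq:hard} do not meet facet-to-facet. This is admitted by the definition in \cite{Teichrib2022}, and it is known to occur in parametric quadratic programming \cite{Spjotvold2006}. Our proof relies on it. Theorem~\ref{thm:lower} thus makes no claim about partitions that form a polyhedral complex, such as triangulations.
\end{rem}

\begin{rem}
Theorem~\ref{thm:lower} concerns exact representations. By compactness, it implies that a topology violating \eqref{eq:lower} can drive the uniform approximation error to zero only with unbounded weights. We do not claim a positive error if the weights are unrestricted.
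\end{rem}

\subsection{A wide topology of polynomial size}

By Corollary~\ref{cor:size}, a topology of polynomial size for all dimensions needs a number of neurons that grows with a power of $s$. We now show that such a width suffices even with one hidden layer. The proof adds up the contributions of the regions along a ray. This is a standard device in polyhedral geometry, and we claim no novelty for the idea.

\begin{thm}\label{thm:wide}
Every PWQ function \eqref{eq:PWQ} with $s\geq2$ segments is represented by a max-out-NN with one hidden layer, $2(s-1)$ neurons, and at most $s^2/2$ channels per neuron.
\end{thm}

\begin{proof}
After a translation, we have $\zerob\in\interior\Rc^{(1)}$ and $\lambda_{ij}(\zerob)\neq0$ for all $i\neq j$. Let $\xb\in\Xc$ and $\rho\geq1$, so that $\xb/\rho\in\Xc$. The expression $\rho\,\lambda_{ij}(\xb/\rho)$ is linear in $(\xb,\rho)$, and the coefficient of $\rho$ is $\lambda_{ij}(\zerob)$. Each inequality in \eqref{eq:regions} is therefore a lower or an upper bound on $\rho$ that is linear in $\xb$. Hence,
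$$
\{\rho\geq1\mid\xb/\rho\in\Rc^{(i)}\}=\{\rho\mid L_i(\xb)\leq\rho\leq U_i(\xb)\},
$$
where $L_i$ is the maximum of $1$ and $r_i$ linear functions and $U_i$ is the minimum of $s-1-r_i$ linear functions. We have $U_1=\infty$, whereas $U_i$ is finite for $i\geq2$ due to $\lambda_{i1}(\zerob)>0$. These intervals cover $[1,\infty)$. Two of them share at most one point, because $\rho\,\lambda_{ij}(\xb/\rho)$ has only one zero in $\rho$.

Now, $Q_i(\xb,\rho):=\rho^2(\varphi_i-\varphi_1)(\xb/\rho)$ is a quadratic in $(\xb,\rho)$. The function $\rho\mapsto\rho^2(\varphi-\varphi_1)(\xb/\rho)$ equals $Q_i(\xb,\rho)$ on the $i$-th interval and vanishes on the unbounded one. Summing its decrements over the intervals gives $\varphi=\varphi_1+\sum_{i=2}^s\psi_i$ with
$$
\psi_i(\xb):=Q_i\big(\xb,L_i(\xb)\big)-Q_i\big(\xb,\max\{L_i(\xb),U_i(\xb)\}\big),
$$
where empty intervals contribute zero.

The function $D_i:=L_i-U_i$ is a maximum of at most $(r_i+1)(s-1-r_i)\leq s^2/4$ affine functions. Thus,
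$$
h^{(i)}:=\max\{D_i,2D_i\}=L_i+(-U_i)+(D_i)_+
$$
is a maximum of at most $s^2/2$ affine functions. The three summands are convex, so each is affine on every convex set on which $h^{(i)}$ is affine. On such a set, $L_i$ and $\max\{L_i,U_i\}=U_i+(D_i)_+$ are affine, and $\psi_i$ is quadratic. Lemma~\ref{lem:lifting} now represents each $\psi_i$ by two neurons. Finally, we add $\varphi_1$ to all channels of one neuron with output weight $+1$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

The first example explains why the analysis of PWA liftings does not suffice for Theorem~\ref{thm:lower}. The other two show that the lower bound holds within two subclasses of interest in control.

\subsection{Affine versus quadratic channels}\label{subsec:exAffine}

Let $\xb=(\yb,\zb)$ with $\yb,\zb\in[-1,1]^k$, and restrict the domain by $y_i+y_j\leq0$ for all $i\neq j$. Then, at most one $y_i$ is positive. The function
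$$
\varphi(\xb):=2\norm{\xb}^2-\sum_{i=1}^k\big(\min\{y_i,z_i\}\big)_+^2
$$
is convex by the argument in \eqref{eq:chi}. It has $s=3k+1$ regions, namely $\{\yb\leq\zerob\}$ and, for every $i$, the sets $\{z_i\leq0\leq y_i\}$, $\{0\leq z_i\leq y_i\}$, and $\{0\leq y_i\leq z_i\}$.

Assume first, as in \cite{Teichrib2022}, that $\varphi+h$ is a maximum of quadratics for a convex PWA function $h$. Consider a point with $y_i>0$ and $z_i=0$, and vary only $z_i$. If $h$ were affine near this point along the line, the two adjacent segments of $\varphi+h$ would differ by $z_i^2$. One of them would dominate on both sides, which is impossible for a maximum. Hence, two segments of $h$ with different slopes in $z_i$ are active at the point. By closedness, the same holds at every point with $\yb=\zerob$ and $z_i=0$. Every full-dimensional region of $h(\zerob,\cdot)$ thus lies in one orthant, and $h$ has at least $2^k=2^{(s-1)/3}$ segments.

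In contrast, a check of the four types of regions shows that $\varphi=2\norm{\xb}^2+F-G$ with
\begin{align*}
F&:=\max_{i\in[k]}\big\{0,\ 2y_i,\ 2y_i(1+z_i)-z_i^2,\ 2y_i(1+z_i)-y_i^2\big\},\\
G&:=\max_{i\in[k]}\big\{0,\ 2y_i,\ 2y_i(1+z_i)\big\}.
\end{align*}
Quadratic channels in the second neuron therefore reduce the size from $2^{(s-1)/3}$ to $s$. The reason is that the kink of $G$ at $z_i=0$ has the strength $2y_i$ and vanishes where the regions meet. In this way, a product of two variables can follow a chain of two pointers. This is why \eqref{eq:hard} uses a chain of three.

\subsection{A hard optimal value function}

The function $\chi$ in \eqref{eq:chi} satisfies
\begin{align*}
\chi(\vb)=\min_{\rb,\ub\in\R^6}\ \ &2\norm{\rb}^2+2\norm{\ub}^2-u_6^2\\
\text{s.t.}\quad&\rb\geq-\vb,\\
&u_1+\dots+u_l\geq\textstyle\sum_{i\in I}v_i,
\end{align*}
where the last constraint is posed for all $l\in[6]$ and all $I\subseteq[6]$ with $|I|\leq l$. Indeed, the optimal $\rb$ has the entries $(-v_i)_+$. Let $\ub^\ast$ list the numbers $(v_i)_+$ in nonincreasing order. The constraints on $\ub$ state that its partial sums are at least those of $\ub^\ast$. The cost gradient $(4u_1^\ast,\dots,4u_5^\ast,2u_6^\ast)$ at $\ub^\ast$ is nonnegative and nonincreasing. Hence, it is a nonnegative combination of the gradients of the partial sums, so $\ub^\ast$ is optimal. The optimal value is $2\norm{\vb}^2-(u_6^\ast)^2=\chi(\vb)$.

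We take one copy of this problem for every $\alpha=(a,\beta,j)$, with $\vb=\Vb_\alpha\xb$ and weight $j$, and add the cost $\norm{\xb}^2$. This shows that \eqref{eq:hard} is the OVF of an optimal control problem with horizon one, positive definite diagonal weights, and polyhedral mixed constraints on the state $\xb$ and the inputs. Theorem~\ref{thm:lower} and Corollary~\ref{cor:size} therefore also hold within the class of such OVF. Note that $s$ counts the segments of the OVF. The optimizer may have many more segments.

\subsection{A hard differentiable function}

The lower bound is not caused by the kinks of $\varphi$. To see this, we replace $\kappa$ in \eqref{eq:hard} by
$$
\tilde{\kappa}(\vb):=\frac32\max_{\rho\geq0}\Big\{\frac{\rho^2}{2}-\sum_{i=1}^6\big((\rho-v_i)_+^2-(-v_i)_+^2\big)\Big\}.
$$
The derivative of the objective in $\rho$ is $\rho-2\sum_i(\rho-v_i)_+$. If some $v_i\leq0$, it is negative for $\rho>0$, and $\tilde{\kappa}(\vb)=0$. Otherwise, it is concave, positive for small $\rho>0$, and has exactly one positive root
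$$
\rho^\ast=\frac{\sum_{i\in I}v_i}{|I|-1/2},\quad\text{where}\quad I=\{i\mid v_i\leq\rho^\ast\}\neq\emptyset.
$$
Hence, $\tilde{\kappa}$ is quadratic on each of $63$ polyhedral cones that partition the nonnegative orthant. It is continuously differentiable by Danskin's theorem, because the maximizer is unique and locally bounded. If $v_1=v_2=\tau>0$ and all other entries exceed $4\tau/3$, we find $\rho^\ast=4\tau/3$ and $\tilde{\kappa}(\vb)=\tau^2$.

The gradient of $\tilde{\kappa}$ is Lipschitz. With $q(\xb):=\Gamma\norm{\xb}^2$ and a large $\Gamma$, we thus obtain a strongly convex, continuously differentiable PWQ function with at most $129k^2m^2$ segments that satisfies \eqref{eq:curvature}. The proof of \eqref{eq:lower} uses no other property of $\varphi$, so the bound holds for this function as well.

\section{Conclusions and outlook}\label{sec:conclusion}

We determined the worst-case size of the two-neuron representation of convex PWQ functions up to a constant factor in the exponent. It is $s^{\Theta(n)}$ for $9\leq n\leq s^{1/3}$ (see Thm.~\ref{thm:lower} and Cor.~\ref{cor:size}). Thus, convexity does not provide the dimension-independent bound that it provides for PWA functions. As a design guideline, a topology that is meant to describe all convex PWQ functions efficiently must have a growing number of neurons, and Theorem~\ref{thm:wide} provides such a topology with one hidden layer.

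Our results leave some gaps. For fixed $n$, the exponent of $s$ lies between about $n/12$ and $2n$. For unrestricted $n$, the smallest width that allows for polynomially many channels lies between $\Omega(\sqrt s/\log s)$ and $2(s-1)$. It would also be interesting to study inputs augmented by monomials of higher degree and, for MPC, bounds in terms of the number of critical regions instead of the number of segments of the OVF.

\end{document}
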